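# The Arrow of Time in Proximal Graphical Event Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In a proximal graphical event model (PGEM), the rate of each event type is set by which of its parents have occurred within recent windows. We ask what happens when data from a PGEM is read backward, and answer for all graphs, windows and positive rates. The reversed process has piecewise constant conditional intensities if and only if the rates derive from a single potential and each connected component uses a single window. In that case the process is reversible. In every other case, the best model of the reversed data with $K$ rate levels per event type loses $\Theta(K^{-2})$ in log likelihood per unit time, whatever features of the history it uses. Consequently, fitting a PGEM in both directions recovers the direction of time whenever any method can.

## 1 Introduction and Related Work

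An event dataset records what happened and when. Graphical event models describe such data with a directed graph, in which the history of a node's parents governs its rate [Didelez, 2008, Gunawardana and Meek, 2016]. Many practical versions have piecewise constant rates, represented for instance by decision trees [Gunawardana et al., 2011]. The PGEMs of Bhattacharjya et al. [2018] are among the simplest: each edge carries one window, and the child only registers whether the parent occurred in it.

It is tempting to read the edges of a fitted PGEM as influence of the past on the future. However, the same learner also returns a graph when given the dataset in reverse. Could that graph explain the data equally well, for example with all arrows turned around?

For linear time series the corresponding question has a classical answer: apart from degenerate cases, the model holds in both directions only for Gaussian noise [Weiss, 1975, Peters et al., 2009, Bauer et al., 2016]. Less is known for event data. Cordi et al. [2017] find in simulations that univariate and symmetric Hawkes processes have nearly equal likelihoods in the two directions. Kresin et al. [2026] detect the orientation of Poisson cluster processes from third-order statistics. Löpker and Palmowski [2013] describe reversals of piecewise deterministic Markov processes in terms of the stationary law, which for a PGEM is generally unknown. In discrete time, Ellison et al. [2011] exhibit a process with finitely many predictive states in one direction and infinitely many in the other.

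Reversible examples can be built from known ideas. Rates that are ratios of a potential underlie product form queueing networks [Kelly, 1979, Zachary, 2007] and neural sampling [Buesing et al., 2011]. The closest work is by Stewart and Sahani [2026], who construct point processes whose counts in one sliding window have a prescribed law, and study their reversibility. Our reversible models are of this kind, and we claim no novelty for constructing them. Our subject is the converse, where the windows may all differ and the reversed model need not resemble the forward one.

We make three contributions: 1) We determine exactly which PGEMs have a reversal with piecewise constant rates, with no genericity or faithfulness assumption; 2) For all other PGEMs, we find the order of the loss from modeling the reversal with finitely many rates; 3) We deduce that maximum likelihood identifies the direction of time.

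## 2 Notation and Model Formulation

### 2.1 Preliminaries

Let $\mathcal L$ be a set of $M$ labels. A *dataset* $\omega$ is a finite list of events $(l_i,t_i)$ with nondecreasing times. Ties are allowed, and an entry counts as having just occurred for later entries with the same time. We write $\omega+s$ for a time shift and use juxtaposition for concatenation. A *word* is a dataset whose times are all $0$. Thus $Z\omega$ is $\omega$ preceded by a $Z$ at time $0$. We fix a word $\mathbf 1$ containing every label. Labels appear in lower case in subscripts.

### 2.2 PGEMs and Gibbs PGEMs

A PGEM has windows $w_{zx}\in(0,\infty)$ and rate functions $\lambda_x:2^{\mathcal L}\to[\lambda_{\min},\lambda_{\max}]\subset(0,\infty)$. The conditional intensity of $X$ at time $t$ is $\lambda_x(S_x(t))$, where

$$S_x(t)=\{Z: Z\text{ occurs in }[t-w_{zx},t)\}.$$

The graph has an edge $Z\to X$, possibly a self-loop, when $\lambda_x(S\cup Z)\ne\lambda_x(S)$ for some $S$. Windows of non-edges are arbitrary and have no effect. Let $W$ be the largest window.

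The process can be generated by thinning a Poisson process of rate $M\lambda_{\max}$, and every gap longer than $W$ in the latter erases the history. There is therefore a unique stationary version, and it is ergodic. We always use this version. Its *reversal* is obtained by mapping $t$ to $-t$. The process is *reversible* if the reversal has the same law.

We call a PGEM **Gibbs** if it meets two conditions.

**(G1)** There are constants $c_x>0$ and a function $\psi:2^{\mathcal L}\to(0,\infty)$ with $\psi(\emptyset)=1$ such that, for all $X$ and $S$,
$$\lambda_x(S)=c_x\,\frac{\psi(S\cup X)}{\psi(S)}.$$

**(G2)** Within each connected component, all edges, including self-loops, have the same window.

Under (G1), for $X\neq Z$,

$$\ln\frac{\lambda_x(S\cup Z)}{\lambda_x(S)}=\ln\frac{\lambda_z(S\cup X)}{\lambda_z(S)}=\ln\frac{\psi(S\cup X\cup Z)\,\psi(S)}{\psi(S\cup X)\,\psi(S\cup Z)}=:J_{xz}(S). \tag{1}$$

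Hence every edge is reciprocated. Also $\lambda_x(S)=c_x$ whenever $X\in S$, so every node with a parent has a self-loop.

## 3 Reversing PGEMs

We begin with a formula for the backward rates, then decide when they are piecewise constant, and finally turn to learning. Proofs are collected in Section 6.

### 3.1 Backward Rates

Take a history $\eta$ with times $\le0$ and a dataset $\omega$ with times $\ge0$. Let $\Pi(\omega|\eta)$ be the product of the rates of the entries of $\omega$, each given what precedes it in $\eta\omega$. Let $\Lambda(t|\eta\omega)$ be the total rate at time $t$, and let $\Lambda_0=\sum_X\lambda_x(\emptyset)$. Define

$$I(\omega|\eta)=\int_0^\infty\big(\Lambda(t|\eta\omega)-\Lambda_0\big)\,dt,\qquad h(\omega)=\mathbb E\big[\Pi(\omega|\eta)\,e^{-I(\omega|\eta)}\big],$$

where the expectation is over the stationary history $\eta$ before time $0$. We omit $\eta$ from $\Pi$ and $I$ when it is empty. Put

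$$r_z(\omega)=\frac{h(Z\omega)}{h(\omega)},\qquad \rho(\omega)=\sum_Z r_z(\omega).$$

Two datasets lie in the same *cell* if they have the same label sequence and agree on which of the inequalities $t_i\le w$ and $t_i-t_j\le w$ hold, for all $i,j$ and all windows $w$. Let $\omega_t$ denote the events of the process in $(t,t+W]$, shifted by $-t$.

**Lemma 1.**

*(a) The reversal has conditional intensity $r_z(\omega_t)$ for label $Z$ at time $-t$. The value $r_z(\omega)$ depends only on the entries of $\omega$ in $[0,W]$. If there are $n$ of them, then $|\ln r_z(\omega)|=O(1+n)$.*

*(b) For every $\omega$ and $s\ge0$,*
$$h(\omega+s)=h(\omega)\exp\int_0^s\big(\Lambda_0-\rho(\omega+u)\big)\,du. \tag{2}$$

*(c) Every cell is convex with nonempty interior, and $r_z$ is Lipschitz on it.*

Parts (a) and (b) are the usual time reversal calculation, in a form that also covers ties.

### 3.2 Piecewise Constant Reversals

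Our main result is the following classification.

**Theorem 2.** *For a PGEM with positive rates, the following are equivalent:*

*(i) The reversal has conditional intensities whose paths are almost surely step functions.*

*(ii) The reversal is a PGEM, with any graph, windows and rates.*

*(iii) The process is reversible.*

*(iv) The PGEM is Gibbs.*

The graph and windows often settle the matter. Statement (i) fails if there is an unreciprocated edge, a node with a parent but no self-loop, or two adjacent edges with different windows.

The substance of the theorem is that (i) implies (iv). The difficulty is that $h$ averages over an unknown stationary law. We use the proximal assumption to avoid this law: once every label has occurred, the earlier history is irrelevant. The argument has four steps.

**Lemma 3.** *Under (i), there are constants $c_x$ with $\lambda_x(S)=c_x$ whenever $X\in S$.*

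The next step says that the stationary past can be replaced by an empty history in $\Pi$ and by a full history in $I$.

**Lemma 4.** *Under (i), there is a constant $\kappa>0$ such that $h(\omega)=\kappa\,\Pi(\omega)\,e^{-I(\omega|\mathbf 1)}$ for every $\omega$.*

Applying this identity to suitable datasets constrains first the rates and then the windows.

**Lemma 5.** *Under (i), condition (G1) holds.*

**Lemma 6.** *Under (i), condition (G2) holds.*

The remaining direction belongs to the product form tradition of Section 1. We include a short proof.

**Theorem 7.** *A Gibbs PGEM is reversible. If $w_x$ is the window of the component of $X$, then the set of labels $X$ occurring in $[t-w_x,t)$ has law*
$$\pi(S)\propto\psi(S)\prod_{X\in S}(e^{c_xw_x}-1).$$

By (1), the graph of a Gibbs PGEM without its self-loops is the conditional independence graph of $\pi$. Every positive law on $2^{\mathcal L}$ arises in this way. Thus a PGEM that is valid in both directions of time is a sampler for an undirected graphical model.

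### 3.3 Learning the Direction of Time

Suppose a stationary process has true intensities $\mu_x$, and a model assigns rates $q_x$ as fixed functions of the history. The model's expected log likelihood per unit time is $\sum_X\mathbb E[\mu_x\ln q_x-q_x]$. Let $\ell^*$ be this value for the true PGEM on the forward process.

A *$K$-level model* is one in which each $q_x$ takes at most $K$ positive values. It may otherwise be any measurable function of the entire history. This includes decision trees with $K$ leaves over any basis, and all PGEMs when $K=2^M$. Let $\Delta_K$ be $\ell^*$ minus the supremum of the value over $K$-level models of the reversal.

**Theorem 8.** *For a Gibbs PGEM, $\Delta_K=0$ when $K\ge2^M$. For any other PGEM, there are constants $C_1,C_2>0$ such that*
$$C_1K^{-2}\le\Delta_K\le C_2K^{-2}\qquad\text{for all }K\ge1.$$

The exponent is the familiar one from scalar quantization [Gray and Neuhoff, 1998]. It applies because Theorem 2 forces the law of some backward rate to have an absolutely continuous part.

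Now observe the process on $[0,T]$. Let $L_T^{\to}$ be the supremum of the log likelihood over PGEMs with any graph, any windows, and rates in a fixed compact subinterval of $(0,\infty)$ containing the true rates. Define $L_T^{\leftarrow}$ in the same way for the reversed dataset.

**Corollary 9.** *Almost surely, $(L_T^{\to}-L_T^{\leftarrow})/T$ converges to a constant. The constant is $0$ for a Gibbs PGEM and at least $\Delta_{2^M}>0$ for every other PGEM.*

The same holds for BIC scores, whose penalties are $O(\ln T)$. In the Gibbs case the two datasets have the same law, so no procedure can tell them apart.

## 4 Examples

### 4.1 A Single Edge

Let $A$ be Poisson with rate $1$. Let $B$ have rate $2$ if $A$ occurred in the last unit of time, and rate $1$ otherwise. Take $\omega=(B,s)$ with $0<s<1$. The time $\alpha$ since the last $A$ in $\eta$ is standard exponential, and $I(\omega|\eta)=(1-\alpha)^+$. Hence

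$$h(\omega)=\frac{2(1-s)+s+1}{e},\qquad h(A\omega)=\frac2e,\qquad r_a(\omega)=\frac{2}{3-s}.$$

The backward rate of $A$ climbs continuously after a $B$. No window on a reversed edge $B\to A$ can reproduce this.

### 4.2 Zero Rates

Theorem 2 needs positivity. Take three labels and a common window $w$. Set $\lambda_x(\emptyset)=1$ for each label, set $\lambda_b(\{A\})=\lambda_c(\{B\})=\lambda_a(\{C\})=1$, and let all other rates be zero.

Cut the process into bursts at gaps longer than $w$. The possible bursts follow the cyclic order $A,B,C$ and satisfy $t_{i+2}-t_i>w$. All have $\Pi=1$, and the total rate depends only on the number of labels in the window. The burst density in Section 6.1.6 then shows that the reversal is the PGEM with the opposite cyclic order. So (ii) holds and (iii) fails.

## 5 Conclusions

A PGEM with positive rates is either Gibbs and reversible, or has a reversal that no piecewise constant intensity model represents. In the second case, likelihood detects the direction of time. These results assume that all labels are observed. The constants in Theorem 8 depend on the model and are not explicit, and Corollary 9 concerns the global optimum of the likelihood. We do not give finite sample guarantees or guarantees for greedy search.

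## 6 Supplementary Material

### 6.1 Theorem Proofs

We use two consequences of the bounds on the rates. First, on any bounded interval the law of the process is equivalent to that of a Poisson process, and its counts are dominated by Poisson counts. Second, the time $\alpha_y$ since the last $Y$ in $\eta$ falls in any given interval of length $\delta$ with probability at most $\lambda_{\max}\delta$.

#### 6.1.1 Proof for Lemma 1

Rates after time $W$ depend neither on $\eta$ nor on an event at time $0$. They contribute the same factor to $h(Z\omega)$ and $h(\omega)$, so entries after $W$ can be dropped. Prepending $Z$ adds one factor to $\Pi$, changes each other factor by a bounded ratio, and changes $I$ by at most $M\lambda_{\max}W$. This gives the bound in (a).

Split the expectation defining $h(\omega)$ according to whether $\eta$ has no event in $[-s,0)$, or has its last event at $-u\in[-s,0)$ with label $Z$. Stationarity and the definition of the intensity give, for every $\omega$,

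$$h(\omega)=e^{-\Lambda_0s}h(\omega+s)+\sum_Z\int_0^se^{-\Lambda_0u}\,h\big(Z(\omega+u)\big)\,du. \tag{3}$$

Thus $g(s)=e^{-\Lambda_0s}h(\omega+s)$ satisfies $g(s)=g(0)-\int_0^s\rho(\omega+u)g(u)\,du$, which proves (b).

For $T\ge W$, the density of the events $\omega$ in $(0,T]$ given $\eta$ is $\Pi(\omega|\eta)e^{-I(\omega|\eta)}$ times a factor free of $\eta$. Dividing (3) by $h(\omega)$ therefore gives the conditional law of the last event before $0$, given $\omega$. Its hazard for label $Z$ at distance $u$ is $r_z(\omega+u)$. This holds for all $T\geq W$ and, by stationarity, at every origin. That proves (a).

Cells are defined by linear inequalities, so they are convex. Multiplying all times of a member by a factor slightly below $1$ makes every window inequality strict. A small perturbation then gives an interior point.

Take two members of a cell at distance $\delta$. Their values of $\Pi(\cdot|\eta)$ agree unless some $\alpha_y$ lies within $\delta$ of some $w-t_i$, which has probability $O(\delta)$. Their values of $I(\cdot|\eta)$ differ by $O(\delta)$ uniformly in $\eta$. For a fixed number of entries, $\ln\Pi$ and $I$ are bounded. Hence $h(\omega)$ is Lipschitz, bounded, and bounded away from zero on the cell. The same holds for $h(Z\omega)$, which proves (c). ∎

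#### 6.1.2 Proof for Lemma 3

We first turn (i) into a statement about every dataset:

> **(∗)** For all $Z$ and $\omega$, the map $s\mapsto r_z(\omega+s)$ is constant on each interval of $s\ge0$ on which no time of $\omega+s$ equals a window.

By Lemma 1(c), the path $t\mapsto r_z(\omega_t)$ is piecewise Lipschitz. Intensities are unique up to null sets, so under (i) this path equals a step function almost everywhere. Its derivative therefore vanishes almost everywhere. By stationarity and equivalence to the Poisson law, the derivative of $r_z$ in the direction $(1,\dots,1)$ vanishes Lebesgue almost everywhere.

By Fubini's theorem and Lipschitz continuity, $r_z$ is constant on every segment in this direction in the interior of a cell. Any other such segment in the cell is a limit of interior ones, by convexity. This proves (∗).

Let $X^n$ be the word consisting of $n$ copies of $X$, and put $S=\{Y:\alpha_y+s\le w_{yx}\}$. For $n\ge1$,

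$$h(X^n+s)=\mathbb E\big[\lambda_x(S)\,\lambda_x(S\cup X)^{n-1}e^{-I(X+s|\eta)}\big]=\int y^{n-1}\,\nu_s(dy).$$

Here $\nu_s$ is a positive measure, independent of $n$, whose support is exactly

$$F_s=\big\{\lambda_x(S\cup X):S\subseteq\{Y:w_{yx}>s\}\big\}.$$

Let $w'<w$ be consecutive members of the set consisting of $0$ and the windows, and let $m$ be their midpoint. Then $F_m=F_{w'}$. By (∗) and (2), $\ln h(X^n+s)$ is affine on $[w',w]$, so

$$h(X^n+m)^2=h(X^n+w')\,h(X^n+w)\qquad(n\ge1).$$

Finitely supported measures with equal moments coincide. Hence the product sets $F_{w'}\cdot F_{w'}$ and $F_{w'}\cdot F_w$ are equal. Comparing extreme elements shows that $F_{w'}$ and $F_w$ have the same maximum and the same minimum. Since $F_W$ is a single point, so is $F_0$. This is the claim. ∎

#### 6.1.3 Proof for Lemma 4

Put $k(\omega)=h(\omega)e^{I(\omega|\mathbf 1)}$. We show that $k$ is invariant under shifts.

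Let $E$ be the finite set of all numbers $t_i$ and $t_i+w$, where $t_i$ is a time of $\omega$ and $w$ is a window. Assume first that $E$ contains no window. Choose $\epsilon>0$ such that $2\epsilon$ is smaller than every window and than the distance from $E$ to the windows. Let $\omega'=\omega+\delta$ with $0<\delta<\epsilon$.

Let $\xi$ be a dataset with times in $(-\epsilon,0]$, and let $t\in(-\epsilon,0]$ be no later than any entry of $\xi$. Define

$$R_t(\xi)=\frac{h(\xi\omega'-t)}{h(\xi\omega-t)},\qquad R^*=e^{I(\omega|\mathbf 1)-I(\omega'|\mathbf 1)},$$

where the shift applies to the whole concatenation. We prove that $R_t(\xi)=R^*$ by downward induction on the set $S$ of labels in $\xi$.

*Base case, $S=\mathcal L$.* All rates after $\xi$ are independent of the history before $\xi$. Therefore

$$R_t(\xi)=\frac{\Pi(\omega'|\xi)}{\Pi(\omega|\xi)}\,e^{I(\omega|\xi)-I(\omega'|\xi)}.$$

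The two products agree, since no window lies in $[t_i,t_i+2\epsilon]$. Replacing $\omega$ by $\omega'$ changes the total rate only at times within $\epsilon$ of $E$. Replacing $\xi$ by $\mathbf 1$ changes it only at times within $\epsilon$ of a window. These two sets of times are disjoint, so the exponent is unchanged when $\xi$ is replaced by $\mathbf 1$. Hence $R_t(\xi)=R^*$.

*Inductive step, $S\ne\mathcal L$.* For every $Z$,

$$\frac{R_t((Z,t)\xi)}{R_t(\xi)}=\frac{r_z(\xi\omega'-t)}{r_z(\xi\omega-t)}. \tag{4}$$

By (∗) and the choice of $\epsilon$, neither rate on the right depends on $t$. For $Z\notin S$, the numerator on the left is $R^*$ by induction. So $R_t(\xi)$ does not depend on $t$, which ranges over an interval of positive length. By (2), this forces $\rho(\xi\omega'-t)=\rho(\xi\omega-t)$. Together with (4), it gives

$$R_t(\xi)=\sum_Zp_z\,R_t((Z,t)\xi),\qquad p_z=\frac{r_z(\xi\omega-t)}{\rho(\xi\omega-t)}>0. \tag{5}$$

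Fix $t$ and $\xi$. Consider the datasets $v\xi$, where $v$ is a possibly empty list of labels from $S$, all at time $t$. By Lemma 3, deleting a repeated label $X$ from $v$ divides both values of $h$ by $c_x$. Thus $R_t(v\xi)$ takes finitely many values.

Apply (5) at a maximizer. The terms with $Z\in S$ are at most the maximum. The other terms equal $R^*$ and have positive total weight. So the maximum is at most $R^*$. Likewise the minimum is at least $R^*$, which completes the induction.

Taking $\xi$ empty and $t=0$ gives $k(\omega+\delta)=k(\omega)$. For arbitrary $\omega$, this argument applies to $\omega+s$ for all but finitely many $s$. The map $s\mapsto k(\omega+s)$ is locally Lipschitz, so it is constant.

Finally, take $s>W$. For every history $\eta$, including $\mathbf 1$, we have $\Pi(\omega+s|\eta)=\Pi(\omega)$ and $I(\omega+s|\eta)=I(\emptyset|\eta)+I(\omega)$. Hence $k(\omega)=k(\omega+s)=\Pi(\omega)\,k(\emptyset)$. ∎

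#### 6.1.4 Proof for Lemma 5

Since $I(Z\omega|\mathbf 1)=I(\omega|\mathbf 1)$, Lemma 4 gives $r_z(\omega)=\Pi(Z\omega)/\Pi(\omega)$. Substituting Lemma 4 into (2), we find for every word $v$ and all small $s>0$ that

$$\sum_Z\frac{\Pi(Zv)}{\Pi(v)}=\Lambda_0+\frac{I(v+s|\mathbf 1)-I(v|\mathbf 1)}{s}. \tag{6}$$

Define $\psi(v)=\Pi(v)/\prod_ic_{v_i}$. By Lemma 3, it depends only on the order in which labels first appear in $v$.

If $v$ contains every label, then shifting it by $s$ inserts an initial period of length $s$ with total rate $C=\sum_Xc_x$. The right side of (6) is then $C$. So for each ordering $\sigma$ of $\mathcal L$,

$$\psi(\sigma)=\sum_Z\frac{c_z}{C}\,\psi(\sigma^Z),$$

where $\sigma^Z$ is $\sigma$ with $Z$ moved to the front. Thus $\psi$ is harmonic for the classical move-to-front chain. That chain is finite and irreducible, so $\psi$ is constant on orderings of $\mathcal L$.

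Appending a fixed ordering of $\mathcal L\setminus S$ to an ordering of $S$ multiplies $\psi$ by a factor that does not depend on how $S$ was ordered. Hence $\psi(v)$ depends only on the label set $S$ of $v$, and

$$\lambda_x(S)=\frac{\Pi(vX)}{\Pi(v)}=c_x\frac{\psi(S\cup X)}{\psi(S)}.\qquad∎$$

#### 6.1.5 Proof for Lemma 6

*Step 1: each label has one outgoing window.* Fix an edge $Z\to X$ with $Z\ne X$, and write $J=J_{xz}$. Let $Q$ be maximal under inclusion with $J(Q)\ne0$. By (1), $Q$ contains neither $X$ nor $Z$. We claim that

$$w_{yx}=w_{yz}\quad\text{for all }Y\notin Q. \tag{7}$$

Let $\zeta$ be a dataset on $[0,\tau]$ in which every label of $Q$ occurs at time $\tau$. Compare

$$\omega=\zeta\,(X,\tau)(Z,\tau)\qquad\text{and}\qquad\omega'=\zeta\,(Z,\tau)(X,\tau).$$

Let $S_x$ and $S_z$ be the sets seen by $X$ and $Z$ at time $\tau$ after $\eta\zeta$. Both contain $Q$. By (1) and maximality,

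$$\gamma(\eta):=\frac{\Pi(\omega|\eta)}{\Pi(\omega'|\eta)}=e^{J(S_z)-J(S_x)}=\exp\Big(J(Q)\big(1_{S_z=Q}-1_{S_x=Q}\big)\Big).$$

The two datasets have the same $I$ under every history. So $h(\omega)/h(\omega')$ is an average of $\gamma(\eta)$ with positive weights, and by Lemma 4 it equals $\gamma(\emptyset)$.

Suppose $\zeta$ is such that $S_x=Q$ implies $S_z=Q$ for every history. Then $\gamma$ takes only the values $1$ and $e^{J(Q)}$, and its average is one of them. It follows that

$$\gamma(\eta)=\gamma(\emptyset)\quad\text{almost surely.} \tag{8}$$

Assume that (7) fails. Let $m$ be the largest window appearing in a pair $w_{yx}\ne w_{yz}$ with $Y\notin Q$. By symmetry in $X$ and $Z$, we may assume that some $Y_1\notin Q$ has $w_{y_1x}=m>w_{y_1z}$. Choose $\tau\in(0,m)$ larger than every window that is below $m$. There are two cases.

- **No $Y\notin Q$ has $w_{yz}=m>w_{yx}$.** Let $\zeta$ consist only of the labels of $Q$ at time $\tau$. Each $Y\notin Q$ has either $w_{yz}=w_{yx}$ or $w_{yz}<\tau$, and in the latter case $Y\notin S_z$. So $S_x=Q$ implies $S_z=Q$. Also $\gamma(\emptyset)=1$. With positive probability, the only event of $\eta$ in $[-W,0)$ is a $Y_1$ in $(\tau-m,0)$. Then $S_x\ne Q=S_z$, contradicting (8).

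- **Some $Y_2\notin Q$ has $w_{y_2z}=m>w_{y_2x}$.** Let $\zeta$ be $(Y_1,0)$ followed by the labels of $Q$ at time $\tau$. Then $Y_1\in S_x$ for every history, so the implication holds vacuously. Also $\gamma(\emptyset)=e^{J(Q)}$. With positive probability, $\eta$ has a $Y_2$ in $(\tau-m,0)$. Then $\gamma(\eta)=1$, again contradicting (8).

This proves (7). Taking $Y=Z$ gives $w_{zx}=w_{zz}=:w_z$ on every edge. We set $w_{zx}=w_z$ on non-edges too, which changes no rate. All labels now see the same set $S$, and the total rate is

$$\Lambda(S)=\sum_Xc_x\frac{\psi(S\cup X)}{\psi(S)}. \tag{9}$$

*Step 2: neighbors have equal windows.* Let $\mathcal L_w$ and $\mathcal L_{>w}$ be the sets of labels with window equal to $w$ and greater than $w$. Take a word $v$ with label set $S$. The left side of (6) is $\Lambda(S)$. Under history $\mathbf 1$, shifting $v$ by a small $s$ changes the set seen only on the intervals $(w,w+s]$. There it becomes $\mathcal L_{>w}\cup(S\cap\mathcal L_w)$ in place of $\mathcal L_{>w}$. So (6) reads

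$$\Lambda(S)=\Lambda_0+\sum_w\Big[\Lambda\big(\mathcal L_{>w}\cup(S\cap\mathcal L_w)\big)-\Lambda(\mathcal L_{>w})\Big],$$

where the sum is over distinct windows.

Fix $w$, and let $U=\mathcal L_w$ and $V=\mathcal L\setminus U$. The display writes $\Lambda(S)$ as a function of $S\cap U$ plus a function of $S\cap V$. Since $\Lambda(\mathcal L)=C$,

$$\Lambda(S)=\Lambda(S\cup U)+\Lambda(S\cup V)-C.$$

Define $\tilde\psi(S)=\psi(S\cup U)\,\psi(S\cup V)/\psi(\mathcal L)$. Summing separately over $X\in U$ and $X\in V$ gives

$$\sum_Xc_x\frac{\tilde\psi(S\cup X)}{\tilde\psi(S)}=\Big(\Lambda(S\cup V)-\sum_{X\in V}c_x\Big)+\Big(\Lambda(S\cup U)-\sum_{X\in U}c_x\Big)=\Lambda(S).$$

Thus $\psi$ and $\tilde\psi$ both solve the recursion

$$\Big(\Lambda(S)-\sum_{X\in S}c_x\Big)f(S)=\sum_{X\notin S}c_xf(S\cup X).$$

By (9), the coefficient on the left is positive for $S\ne\mathcal L$. The two solutions agree at $\mathcal L$, so $\psi=\tilde\psi$. Hence $\psi$ factorizes over $U$ and $V$. By (1), no edge joins $U$ to $V$. This proves (G2). ∎

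#### 6.1.6 Proof for Theorems 7 and 2

Different components evolve independently. Each is Gibbs with $\psi$ restricted to its subsets, and $\psi$ is the product of these restrictions. We may therefore assume a single window $w$.

Cut the process at gaps longer than $w$. The resulting bursts are i.i.d. They are separated by independent gaps, each equal to $w$ plus an exponential time of rate $\Lambda_0$. A burst $\omega$ that starts at $0$ and ends at $d$ has density

$$\Lambda_0^{-1}e^{-\Lambda_0(d+w)}\,\Pi(\omega)\,e^{-I(\omega)}.$$

For reversibility, it suffices to show that this density is unchanged by the reflection $\bar\omega$, which has times $d-t_i$.

Let $S(t)$ be the set of labels of $\omega$ in $[t-w,t)$. Apart from finitely many times, the corresponding path for $\bar\omega$ is $S(d+w-t)$. Hence $I(\bar\omega)=I(\omega)$.

For almost every $\omega$, the path $S(t)$ changes by one label at a time. By (G1), $\Pi(\omega)/\prod_ic_{l_i}$ is the product of $\psi(\text{after})/\psi(\text{before})$ over its upward jumps. Likewise $\Pi(\bar\omega)/\prod_ic_{l_i}$ is the product of $\psi(\text{before})/\psi(\text{after})$ over its downward jumps. The path starts and ends at $\emptyset$, so these two products are equal. This proves reversibility.

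Let $p(\omega)$ be the stationary density of the events in $[0,w]$, and let $S$ be the label set of $\omega$. The density of $\omega$ followed by an empty interval $(w,2w]$ is $p(\omega)e^{-H}$, where

$$H=\int_0^w\Lambda\big(\text{labels of }\omega\text{ in }[u,w]\big)\,du.$$

The mirror image of this configuration about $w$ has density $p(\emptyset)\,\psi(S)\prod_ic_{l_i}\,e^{-H}$. By reversibility, $p(\omega)=p(\emptyset)\,\psi(S)\prod_ic_{l_i}$. Integrating over datasets with label set $S$ gives the formula for $\pi$, and Theorem 7 follows.

In Theorem 2, we have just shown that (iv) implies (iii). It is immediate that (iii) implies (ii) and that (ii) implies (i). Lemmas 5 and 6 show that (i) implies (iv). ∎

#### 6.1.7 Proof for Theorem 8

Write $r_x=r_x(\omega_0)$. By Lemma 1(a), it has finite moments of every positive and negative order.

The density of the events in $(0,W+1]$ factors in two ways. It is the density on $(0,W]$ times the forward likelihood on $(W,W+1]$. It is also the density on $(1,W+1]$ times the backward likelihood on $(0,1]$. Take expected logarithms. The two marginal terms are finite and equal by stationarity, so $\ell^*=\sum_X\mathbb E[r_x\ln r_x-r_x]$. Therefore

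$$\Delta_K=\inf_q\sum_X\mathbb E\,\phi(r_x,q_x),\qquad\phi(r,q)=r\ln\frac rq-r+q,$$

with the infimum over $K$-level models. The inequality $\ln y\le y-1$ gives

$$(\sqrt r-\sqrt q)^2\le\phi(r,q)\le(r-q)^2/q.$$

In the Gibbs case, $q=r$ is a $2^M$-level model, so $\Delta_K=0$ for $K\geq 2^M$.

*Lower bound.* The gradient of a Lipschitz function vanishes almost everywhere on the preimage of a Lebesgue null set [Lieb and Loss, 2001, Theorem 6.19]. Suppose every $r_x$ had a singular law. By Lemma 1(c) and equivalence to the Poisson law, each $r_x$ would then be constant on every cell. This gives (i), so the PGEM would be Gibbs.

For a PGEM that is not Gibbs, the law of some $\sqrt{r_x}$ therefore dominates a measure of mass $m>0$ with density at most some $b<\infty$. The points within $m/(4bK)$ of any $K$ given values carry at most half of this mass. Hence

$$\Delta_K\ge\frac m2\Big(\frac m{4bK}\Big)^2.$$

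*Upper bound.* Let $g(r)=r/(1+r)$, and divide $(0,1)$ into $K$ equal intervals. Choose $q$ so that $g(q)$ is the midpoint of the interval containing $g(r)$. Then

$$|g(r)-g(q)|\le\frac1{2K},\qquad g(q)\ge\frac{g(r)}2,\qquad 1-g(q)\ge\frac{1-g(r)}2.$$

It follows that

$$\frac{(r-q)^2}q=\frac{(g(r)-g(q))^2(1+r)^2}{g(q)(1-g(q))}\le\frac{(1+r)^4}{rK^2}.$$

Setting $r=r_x$, taking expectations and summing over labels completes the proof. ∎

#### 6.1.8 Proof for Corollary 9

The log likelihood of a PGEM is

$$\sum_{X,S}\big(N(x;S)\ln\lambda_x(S)-D_x(S)\,\lambda_x(S)\big),$$

where $N(x;S)$ counts the $X$ events that occur while $S_x(t)=S$, and $D_x(S)$ is the duration of that state.

Consider the vector of times since the last occurrence of each label. Whatever the windows, $N(x;S)/T$ and $D_x(S)/T$ are masses of axis-parallel boxes under two empirical measures of this vector, one taken at $X$ events and one over time. Computing the vector from the dataset alone affects only the period before every label has appeared. That period has length $o(T)$ and contains $o(T)$ events.

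The mass of each box converges almost surely, by the ergodic theorem. Under a finite measure, boxes admit finitely many brackets of any prescribed positive size. The Glivenko–Cantelli argument therefore makes the convergence uniform over boxes. The same reasoning applies to the reversed dataset, using times until the next occurrences.

The candidate rates lie in a compact subinterval of $(0,\infty)$, so the normalized log likelihoods converge uniformly over all candidate PGEMs. Since $\phi\ge0$ and the true model is a candidate, $L_T^{\to}/T\to\ell^*$. Every candidate is a $2^M$-level model, so $L_T^{\leftarrow}/T$ converges to a constant no larger than $\ell^*-\Delta_{2^M}$. In the Gibbs case, this constant equals $\ell^*$ by reversibility. ∎
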